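# Listen Before Computing: One Recomputed Block Cuts Replication from 2b+1 to b+2 in Large Tiered Edge Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In coded learning over tiered edge networks, a cell that tolerates $b$ Byzantine devices computes each data partition $2b+1$ times. An edge server (ES) helps only by taking over a fixed share of the data. We ask what the ES's computation is worth if it is chosen after the devices have transmitted, with no feedback to them. As in TiBroco, each device broadcasts one linear combination of gradients, and each ES must recover a coded gradient exactly. For large cells satisfying a tiling condition, which covers TiBroco's overlapping rings, we show that replication $b+2$ suffices. Each ES recomputes at most one block, equal to a $1/(b+2)$ fraction of a device's load, and only under attack. In this regime we determine the asymptotically optimal trade-off between ES load and average device load, and the optimal peak load to within $3/2$ copies. The lower bound holds for every topology. With slightly larger blocks, we also give an explicit code in which devices send plain sums and decoding takes polynomial time.**

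## I. Introduction

Exact gradient recovery against $b$ Byzantine workers ordinarily requires $2b+1$ copies of every computation [2]. Han, Sohn and Moon [1] carried this principle to wireless networks, in which $L$ ESs stand between the devices and a parameter server (PS). Suppose there are $k$ data partitions, cell $i$ has $f_i$ devices, and $b_1$ devices and $b_2$ ESs may be Byzantine. They showed that the ES load $r_s$ and the device load $r_w$ obey

$$r_w\ \ge\ \frac{(2b_1+1)\{(2b_2+1)k-Lr_s\}}{\sum_i f_i}.\tag{1}$$

Their scheme, TiBroco, attains this bound on a ring of overlapping cells.

The exchange rate in (1) is poor. To remove one partition from each of its $f$ devices, an ES must take on $f/(2b_1+1)$ partitions. However, (1) assumes that the ES's work is fixed in advance. An ES could instead listen to its devices and then compute only what is in doubt. How much would that save?

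**Main contributions.** Write $b=b_1$, and measure both loads in units of $\kappa=(2b_2+1)k/\sum_i f_i$. If the ES load is a fixed number $\sigma$ of units and the cells are large, (1) leaves the device load at $2b+1$ units. We prove that with listening, on large tileable networks, the optimal average device load is

$$\rho(\sigma)=\begin{cases}2b+1-\dfrac{b^2}{b+1}\,\sigma, & 0\le\sigma\le 1,\\[2mm] b+2-\dfrac{\sigma}{b+1}, & 1\le \sigma\le b+1,\\[2mm] b+1, & \sigma\ge b+1.\end{cases}\tag{2}$$

The first unit of ES work thus saves more than $b-1$ units at the average device. The next $b$ units save less than one in total.

The endpoint $\sigma=b+1$ is elementary: form repetition groups of $b+1$ devices, and redo the job of one group. The main achievability result is the corner at $\sigma=1$. With one more copy and a placement that spreads the data out, *all* explanations of the received vectors agree outside a single small block. A matching converse shows that less ES work cannot reach this device load. It covers linear device encoders and arbitrary deterministic adaptive ESs.

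**Related works.** Gradient coding originates in [3]. The hierarchical schemes in [1], [4], [5] do not use adaptive recomputation.

The closest work is by Hofmeister et al. [6], who introduced local computations at the main node. They reach replication $b+\tau$ with $\lfloor b/\tau\rfloor$ local computations, using interactive rounds with the workers. General placements are treated in [7], [8] and most recently [9]. The count $\lfloor b/\tau\rfloor$ is optimal for fractional repetition [6], and for balanced placements with far more partitions than workers [8].

Our schemes use no interaction. In a large cell with slightly fewer partitions than devices, they need one local computation at replication $b+2$, where the protocols of [6], [9] guarantee $\lfloor b/2\rfloor$. When partitions far outnumber devices, those protocols recompute less than ours, and Theorem 1 shows that this is unavoidable in our model.

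Pruning a decoding list by computation at the master was proposed for polynomial tasks in [10]. Our explicit code is a Mojette transform [11]. For such line sums, Ceko, Hajdu and Tijdeman [12] correct errors numbering less than half the directions. With one block of side information, we correct $b$ errors using $b+2$ directions.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The weight $\mathrm{wt}(\cdot)$ counts the nonzero entries of a vector or the nonzero rows of a matrix. The $p$-th unit vector is $\boldsymbol\delta_p$.

## II. Coded Learning with Listening Edge Servers

### A. Background: Two-Tier Coding

The rows of $\mathbf G\in\mathbb R^{k\times d}$ are the gradients of the $k$ partitions, and the PS wants their sum. Every device computes some of these rows and broadcasts one fixed linear combination of them. Cell $i$ consists of the $f_i\ge1$ devices heard by ES $i$, and cells may overlap. ES $i$ receives

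$$\mathbf B^{(i)}\mathbf G+\mathbf M^{(i)},\qquad \mathrm{wt}(\mathbf M^{(i)})\le b,$$

where $b\ge1$. It must recover $\mathbf a_i\mathbf G$, where $\mathbf a_i$ is row $i$ of a fixed matrix $\mathbf A$. The PS must recover the sum from $\mathbf{AG}$ with up to $b_2$ rows corrupted. Both tiers are deterministic and must succeed for every $\mathbf G$ and every attack. We put

$$F=\sum_i f_i,\qquad \mu=(2b_2+1)k,\qquad \kappa=\mu/F.$$

### B. Adaptive Computation and Overlapping Cells

We change one rule of [1]. After receiving the broadcasts, an ES may compute rows of $\mathbf G$ one at a time, choosing each from everything it has seen. It sends nothing to the devices. In our constructions it needs access only to the data of its own devices.

**Definition 1.** *The ES load $r_s$ is the worst-case number of partitions computed by an ES. The peak load $r_w$ is the largest number computed by a device. The average load $\bar r_w\le r_w$ is the mean device load over the $F$ pairs of a cell and a device in that cell.*

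**Definition 2.** *A set of devices is a* sheet *with* footprint *$T\subseteq[L]$ if $|T|=2b_2+1$, every ES in $T$ hears exactly one of these devices, and no other ES hears any. A network is* tileable *if its devices can be partitioned into sheets. Given such a partition, $N_T$ is the number of sheets with footprint $T$, and $N$ is the smallest nonzero $N_T$.*

For example, consider a ring with $u$ private devices per cell and $v$ devices shared by each pair of consecutive cells. Suppose $b_2\ge1$, and that $v/b_2$ and $(u-v/b_2)/(2b_2+1)$ are nonnegative integers. On each arc of $2b_2+1$ cells, form $v/b_2$ sheets, each from $b_2$ shared devices and a private device in the last cell. The remaining private devices form equally many sheets on each arc. The ring is therefore tileable, with $N\ge(u+2v)/(2b_2+1)$. For $b_2=1$ the conditions are $u\ge v$ and $3\mid u+2v$, which hold in the construction of [1].

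## III. Fundamental Limit and Code Constructions

### A. Lower Bound

**Theorem 1.** *On any topology, every scheme of Section II satisfies*

$$F\bar r_w\ge(b+1)(\mu-Lr_s)+\Big(\mu-Lr_s-\frac{Fr_s}{b+1}\Big)^{+}+(b-1)(\mu-Fr_s)^+.\tag{3}$$

*In particular, if $r_s\le\sigma\kappa$, then $\bar r_w/\kappa\ge\rho(\sigma)-(b+2)\sigma L/F$.*

*Proof:* Every column of $\mathbf A$ has weight at least $2b_2+1$. Otherwise, splitting its support into two sets of size at most $b_2$ gives two indistinguishable situations with different sums [2]. Hence $\sum_i\mu_i\ge\mu$, where $\mu_i=\mathrm{wt}(\mathbf a_i)$.

Fix a cell, with $f=f_i$ devices. Set the gradients outside the support of $\mathbf a_i$ to zero, keep only one coordinate, and rescale. The ES must then find $\mathbf 1^T\mathbf x$ for $\mathbf x\in\mathbb R^{\mu_i}$, given $\mathbf{Bx}$ with at most $b$ errors. Let $\mathbf c_p$ be the columns of $\mathbf B$, and let $n_j$ count those of weight at most $j$.

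For $\mathrm{wt}(\mathbf e)\le b$, let $P(\mathbf e)$ be the set of partitions that the ES computes when all gradients are zero and it receives $\mathbf e$. Then $|P(\mathbf e)|\le r_s$, and

$$\mathbf x \text{ vanishes on } P(\mathbf e),\ \ \mathrm{wt}(\mathbf e-\mathbf{Bx})\le b\quad\Longrightarrow\quad \mathbf 1^T\mathbf x=0.\tag{4}$$

Indeed, gradients $\mathbf x$ with error $\mathbf e-\mathbf{Bx}$ give the ES the same view, so it still outputs zero. We use (4) in three ways.

Case 1) *Weight at most $b$.* Taking $\mathbf e=\mathbf 0$ and $\mathbf x=\boldsymbol\delta_p$ shows that every such $p$ lies in $P(\mathbf 0)$. Thus $n_b\le r_s$.

Case 2) *Weight $b+1$.* If $c_p(j)\ne0$, take $\mathbf e=\boldsymbol\delta_j$ and $\mathbf x=\boldsymbol\delta_p/c_p(j)$. Then (4) forces $p\in P(\boldsymbol\delta_j)$. So each row of $\mathbf B$ meets at most $r_s$ such columns, and $n_{b+1}\le r_s+fr_s/(b+1)$.

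Case 3) *Weight at most $2b$.* Let $U=[\mu_i]\setminus P(\mathbf 0)$. Applying (4) with $\mathbf e=\mathbf 0$ to $\mathbf x-\boldsymbol\delta_p$ gives

$$p\in U,\ \ \mathrm{supp}(\mathbf x)\subseteq U,\ \ \mathbf{Bx}=\mathbf c_p\quad\Longrightarrow\quad\mathbf 1^T\mathbf x=1.\tag{5}$$

The columns indexed by $U$ have rank at most $f-1$. Otherwise every unit vector of $\mathbb R^f$ would equal $\mathbf{Bx}$ for some $\mathbf x$ supported in $U$, and (4) would give $\mathbf 1^T\mathbf x=0$. By linearity each $\mathbf c_p$ would have such a representation, contradicting (5).

Now start from $U'=U$, and repeat the following while $U'$ contains some $p$ with $\mathrm{wt}(\mathbf c_p)\le2b$. Choose $\mathbf e$ with $\mathrm{wt}(\mathbf e)\le b$ and $\mathrm{wt}(\mathbf e-\mathbf c_p)\le b$, and replace $U'$ by $U'\setminus P(\mathbf e)$. The remaining columns do not span $\mathbf c_p$, since a representation $\mathbf{Bx}=\mathbf c_p$ would have sum $0$ by (4) and sum $1$ by (5).

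Each step therefore lowers the rank, and it removes at most $r_s$ columns. There are at most $f-1$ steps, so $n_{2b}\le r_s+(f-1)r_s=fr_s$.

The total load in the cell is at least $\sum_p\mathrm{wt}(\mathbf c_p)\ge\sum_{j=0}^{2b}(\mu_i-n_j)$. By the three cases, this is at least

$$(b+1)(\mu_i-r_s)+\Big(\mu_i-r_s-\frac{fr_s}{b+1}\Big)^++(b-1)(\mu_i-fr_s)^+ .$$

Summing over cells and using $\sum_i x_i^+\ge(\sum_i x_i)^+$ proves (3). The last claim follows because

$$\rho(\sigma)=b+1+\Big(1-\frac{\sigma}{b+1}\Big)^++(b-1)(1-\sigma)^+.\tag{6}$$

■

### B. Codes Attaining the Bound

**Step 1. The decoding rule.** Group the partitions into $K$ *blocks*, and let the rows of $\mathbf X\in\mathbb R^{K\times d}$ be the block sums. The devices send the rows of $\mathbf{CX}$.

**Definition 3.** *The matrix $\mathbf C$ is* isolating *if every column has weight at least $b+1$, and $\mathrm{wt}(\mathbf{Cx})\ge2b+1$ whenever $\mathrm{wt}(\mathbf x)\ge2$. A block is* light *if its column has weight at most $2b$.*

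**Lemma 1.** *If $\mathbf C$ is isolating, an ES can recover $\mathbf X$ from $\mathbf Y=\mathbf{CX}+\mathbf M$, $\mathrm{wt}(\mathbf M)\le b$, by computing at most one light block. It computes nothing if $\mathbf M=\mathbf 0$.*

*Proof:* Call $\mathbf X'$ a *candidate* if $\mathrm{wt}(\mathbf Y-\mathbf{CX}')\le b$. The true $\mathbf X$ is a candidate. Let $\mathbf D$ be the difference of two distinct candidates, so that $\mathrm{wt}(\mathbf{CD})\le2b$. For every $\mathbf z\in\mathbb R^d$, the vector $\mathbf{Dz}$ then has at most one nonzero entry. A generic $\mathbf z$ shows that $\mathbf D$ has exactly one nonzero row, and that block is light.

If two candidates differed from $\mathbf X$ in different rows, they would differ from each other in two rows. So all candidates agree outside one light block. If there are several, the ES computes that block. If $\mathbf M=\mathbf 0$, a second candidate would require a column of weight at most $b$, so there is none. ■

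**Step 2. The placement.** A condition on pairs of supports is enough to make a code isolating.

**Lemma 2.** *Let $S_1,\dots,S_K$ be sets of row indices with distinct minima. Suppose $|S_p|\ge b+1$, and $|S_p\cup S_{p'}|\ge2b+2$ for $p\ne p'$. Then almost every real matrix with these column supports is isolating.*

*Proof:* Let $J\subseteq[K]$ with $|J|\ge2$, and put $S_J=\bigcup_{p\in J}S_p$. The two sets with the largest minima cover at least $2b+2$ indices. The other $|J|-2$ minima are smaller than all of these indices. Hence $|S_J|\ge|J|+2b$.

Fix $J$ and a set $E$ of at most $2b$ rows. Suppose $\mathbf{Cx}$ vanishes outside $E$ for some $\mathbf x$ with support $J$. After scaling, $\mathbf x$ has $|J|-1$ free parameters. Each row in $S_J\setminus E$ expresses one of its entries as a rational function of $\mathbf x$ and its other entries, and there are at least $|J|$ such rows. These matrices thus lie in a smooth image of a space of smaller dimension, which has measure zero. There are finitely many pairs $(J,E)$. ■

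Our supports will be translates of one pattern, a rounded version of the Erdős–Turán Sidon set [13].

**Lemma 3.** *For $2\le\tau\le b+1$, put $\Delta=6(b+\tau)^2/(\tau-1)$. There is a set of $b+\tau$ integers in $[0,\Delta)$, containing $0$, whose distinct translates share at most $2\tau-2$ elements.*

*Proof:* Let $w=b+\tau$, choose a prime $q\in[w,2w]$, and put $\ell=\lceil q/(\tau-1)\rceil\le3w/(\tau-1)$. For $0\le i<w$, define

$$\theta_i=i^2\bmod q,\qquad \epsilon_i=\lfloor \ell\theta_i/q\rfloor,\qquad s_i=2\ell i+\epsilon_i .$$

Since $0\le\epsilon_i<\ell$, the $s_i$ increase from $0$ and stay below $2\ell w\le\Delta$. Moreover, a positive difference $s_{i+h}-s_i$ determines both $h$ and $\epsilon_{i+h}-\epsilon_i$.

This confines the integer $\theta_{i+h}-\theta_i$ to an open interval of length $2q/\ell\le2\tau-2$. That integer is congruent to $2hi+h^2$ modulo the odd prime $q$, so it determines $i$. Each difference therefore occurs at most $2\tau-2$ times. ■

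**Step 3. The two tiers.** In a tileable network, divide the data among the footprints. For each footprint $T$, take an isolating code with $N_T$ rows, and let every device of the $j$-th sheet send row $j$. Each ES in $T$ then hears every row exactly once, and shared devices broadcast only one vector.

An ES sees the direct sum of the codes whose footprints contain it. This direct sum is isolating, because two nonzero components contribute weight at least $2b+2$. By Lemma 1, one block computation *in total* gives the ES the sum $\tilde{\mathbf g}_T$ of the gradients assigned to $T$, for every such $T$.

The outer code is a standard polynomial gradient code, as in [5]. ES $i$ sends the value at $z=i$ of

$$\sum_T\tilde{\mathbf g}_T\prod_{j\in[L]\setminus T}(1-z/j),$$

which involves only footprints containing $i$. The degree is at most $L-2b_2-1$, so the PS corrects $b_2$ errors by Reed–Solomon decoding. The value at $z=0$ is the full gradient.

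Note that $(2b_2+1)\sum_TN_T=F$, and hence $\sum_TN_T\kappa=k$.

**Theorem 2.** *Consider a tileable network with $N>\Delta$, where $\tau$ and $\Delta$ are as in Lemma 3. Put $r=\lceil\kappa N/(N-\Delta)\rceil$. There is a scheme with*

$$r_s\le r,\qquad r_w\le(b+\tau)\,r,$$

*in which an ES computes nothing unless one of its devices sends a wrong vector.*

*Proof:* For footprint $T$, use all translates of the pattern in Lemma 3 that fit in $[N_T]$. There are at least $N_T-\Delta$ of them. Their minima are distinct, and any two cover at least $2(b+\tau)-(2\tau-2)=2b+2$ rows. So Lemma 2 applies.

Since $(N_T-\Delta)r\ge N_T\kappa$, blocks of at most $r$ partitions hold all the data. Each row meets at most $b+\tau$ blocks, and Step 3 completes the scheme. ■

Taking $\tau=2$ gives replication $b+2$ with $r\approx\kappa$ once $N\gg b^2$ and $\kappa$ is large. Smaller cells also benefit. If $b,\kappa\to\infty$ and merely $b=o(N)$, take $\tau=2+\lfloor b\sqrt{b/N}\rfloor$. Then $\Delta=O(\sqrt{bN})=o(N)$, so $r_s\le(1+o(1))\kappa$ and $r_w\le(1+o(1))b\kappa$. This is half the load required by (1).

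**Theorem 3.** *Fix $b\ge1$, $b_2\ge0$ and $\sigma\ge0$. Consider tileable networks with $N\to\infty$ and $\kappa\to\infty$, and require $r_s\le\sigma\kappa$. The minimum average load is*

$$\bar r_w=(\rho(\sigma)+o(1))\,\kappa .$$

*The minimum peak load lies between this value and $(\rho(\sigma)+3/2+o(1))\kappa$.*

*Proof:* Every cell has at least $N$ devices, so $L/F\to0$ and Theorem 1 gives both lower bounds.

For the upper bounds, assign $k_T=N_T\kappa+O(1)$ partitions to footprint $T$. Multiply the $\tau=2$ pattern of Lemma 3 by $2b+1$, and call the result $\mathcal S$. We use three types of support, each identified by its minimum $j$:

- Type I is an interval of $b+1$ rows.
- Type II is $j+\mathcal S$, which has $b+2$ rows.
- Type III is an interval of $2b+1$ rows. Such a block is not light, so it is never recomputed.

Two type-II supports share at most two rows, and a type-II support meets either kind of interval in at most one row. Hence Lemma 2 applies whenever the minima are distinct and the intervals are disjoint. Below we omit the $O_b(1)$ starting rows near the end for which a support would not fit.

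*Average load.* Reserve the last $2b+1$ rows for one type-III block. Among the other rows, start a type-I block at each $j\equiv1\pmod{b+1}$ and a type-II block at every other $j$. Give each of these light blocks capacity $\lfloor\sigma\kappa\rfloor$.

Fill type I first, then type II, and put any remaining data in type III. Type I has total capacity $(\sigma/(b+1)+o(1))k_T$, and types I and II together have $(\sigma+o(1))k_T$. By (6), a partition has $\rho(\sigma)+o(1)$ copies on average. Each row corresponds to exactly $2b_2+1$ cell–device pairs, so $\bar r_w=(\rho(\sigma)+o(1))\kappa$.

*Peak load.* For $\sigma>1$, Theorem 2 gives $r_w\le(b+2+o(1))\kappa$, and $b+2\le\rho(\sigma)+1$.

For $\sigma\le1$, start a type-III block at each $j\equiv1\pmod{2b+1}$ and a type-II block at every other $j$. Put $\lfloor\sigma\kappa\rfloor$ partitions in each type-II block. Sharing the rest evenly gives each type-III block $(2b+1-2b\sigma+o(1))\kappa$ partitions. A row meets at most one type-III block and $b+2$ type-II blocks, so

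$$r_w/\kappa\le2b+1-(b-2)\sigma+o(1)=\rho(\sigma)+\frac{b+2}{b+1}\,\sigma+o(1).$$

The excess over $\rho(\sigma)$ is at most $3/2+o(1)$. ■

### C. An Explicit Code with Polynomial-Time Decoding

The preceding codes have generic coefficients, and the obvious decoder searches over error sets. The next construction avoids both drawbacks.

**Theorem 4.** *For all $b,m\ge1$ there is an explicit isolating $0/1$ matrix with $(b+1)m$ columns and $(b+2)m+b(b+1)(b+2)/2$ rows. Its columns have weight $b+2$, and its rows have weight at most $b+1$. Decoding takes a number of exact arithmetic operations polynomial in the number of rows and in $d$.*

*Consequently, for fixed $b$ and tileable networks with $N,\kappa\to\infty$, there is a polynomial-time scheme with*

$$r_w\le(b+2+o(1))\kappa,\qquad r_s\le\Big(\frac{b+2}{b+1}+o(1)\Big)\kappa .$$

We need an elementary Cayley–Bacharach fact; compare [14].

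**Lemma 4.** *Let $\xi$ be a point of the plane, and let $\Omega$ be a set of at most $2\nu$ other points. Suppose no line through $\xi$ contains more than $\nu$ points of $\Omega$. Then some polynomial of degree at most $\nu$ vanishes on $\Omega$ but not at $\xi$.*

*Proof:* List $\Omega$ so that points on the same line through $\xi$ are consecutive. Pair the $i$-th point with the $(i+\nu)$-th whenever both exist. The line through each pair misses $\xi$. Cover each unpaired point by any line missing $\xi$, and multiply the equations of these at most $\nu$ lines. ■

*Proof of Theorem 4:* Index the rows by the integer points $(t,h)$ with $0\le t\le b+1$ and $0\le h<m+bt$. Index the blocks by the lines $h=\alpha t+\beta$, with integers $0\le\alpha\le b$ and $0\le\beta<m$. Each device sends the sum of the blocks whose lines pass through its point. The stated sizes and weights follow.

For $\xi=(t,h)$, put $\omega_\xi=(-1)^t\binom{b+1}{t}$. A $(b+1)$-th finite difference kills every polynomial of degree at most $b$. Applying this along each block's line gives the parity checks

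$$\sum_\xi\omega_\xi\,Q(\xi)\,(\mathbf{Cx})_\xi=0\qquad\text{whenever }\deg Q\le b.\tag{7}$$

*Codewords supported on a line.* We claim that if $\mathbf x\ne\mathbf 0$ and $\mathbf{Cx}$ vanishes outside a line $\Lambda$, then $\mathrm{wt}(\mathbf x)=1$ and $\Lambda$ is that block's line. Define $H(s,z)=\sum_{\alpha,\beta}x_{\alpha,\beta}s^\alpha z^\beta$. Then

$$\sum_h(\mathbf{Cx})_{(t,h)}z^h=H(z^t,z).$$

In particular, for each $t$ the entries sum to the same value $\gamma=H(1,1)$.

If $\Lambda$ is vertical or $\gamma=0$, then $H(z^t,z)\equiv0$ for at least $b+1$ values of $t$. For each $z>1$, the polynomial $H(\cdot,z)$ has degree at most $b$ and $b+1$ distinct roots. Thus $H=0$, contradicting $\mathbf x\neq\mathbf 0$.

Otherwise, for each $t$ there is exactly one nonzero entry, equal to $\gamma$. So $\Lambda$ is $h=\alpha't+\beta'$ with integers $\alpha',\beta'$. For each $z>1$, the Laurent polynomial $H(s,z)-\gamma z^{\beta'}s^{\alpha'}$ in $s$ has at most $b+2$ terms and the $b+2$ positive roots $z^t$. It vanishes identically by Descartes' rule of signs. This proves the claim.

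*The code is isolating.* Suppose $\mathbf x\ne\mathbf 0$ and the support $\Omega$ of $\mathbf{Cx}$ has at most $2b$ points. By (7), no polynomial of degree at most $b$ is nonzero at exactly one point of $\Omega$. By Lemma 4, every point of $\Omega$ therefore lies on a line containing at least $b+2$ points of $\Omega$. Two such lines would contain at least $2b+3$ points. So $\Omega$ lies on one line, and the claim gives $\mathrm{wt}(\mathbf x)=1$.

*Decoding.* We use the error-locating method of [15] after discarding one line. Let $E$ be the set of points at which $\mathbf M$ is nonzero. Choose a line $\Lambda=\{\lambda=0\}$ that contains as many points of $E$ as any line does. We may take it to pass through two device points. Put

$$E'=E\setminus\Lambda,\qquad \nu_1=\lfloor b/2\rfloor,\qquad \nu_2=b-1-\nu_1 .$$

Then $|E'|\le b-1\le2\nu_1$. By maximality, any line contains at most $\min\{|E\cap\Lambda|,|E'|\}\le\nu_1$ points of $E'$.

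Also $b-2\le2\nu_2$ and $\nu_1-1\le\nu_2$. So for each $\xi\in E'$, Lemma 4 gives a polynomial $R_\xi$ of degree at most $\nu_2$ that vanishes on $E'\setminus\{\xi\}$ but not at $\xi$.

Given $\Lambda$, solve the following linear system for $Q$ of degree at most $\nu_1$:

$$\sum_\xi\omega_\xi\lambda(\xi)Q(\xi)R(\xi)\mathbf Y_\xi=\mathbf 0\quad\text{for all }R\text{ with }\deg R\le\nu_2.\tag{8}$$

By (7), the left side equals $\sum_{\xi\in E'}\omega_\xi\lambda(\xi)Q(\xi)R(\xi)\mathbf M_\xi$. Taking $R=R_\xi$ shows that the solutions are exactly the polynomials vanishing on $E'$. By Lemma 4 with $\nu=\nu_1$, they have no other common zero. Hence (8) reveals $E'$.

Next choose $\xi_0\notin E$, taking it on $\Lambda$ if $\Lambda$ is a block's line. This is possible because such a line has $b+2$ devices. All rows outside $Z=(E'\cup\Lambda)\setminus\{\xi_0\}$ are correct, and they determine $\mathbf X$. To see this, suppose $\mathbf{Cx}$ is supported in $Z$. Applying (7) to $\lambda R_\xi$ shows that it vanishes on $E'$. It is thus supported on $\Lambda\setminus\{\xi_0\}$, and the claim forces $\mathbf x=\mathbf 0$.

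The ES tries all of the polynomially many pairs $(\Lambda,\xi_0)$. It keeps each uniquely determined solution that is a candidate. This list contains $\mathbf X$, and by the proof of Lemma 1 its members agree outside one block.

*The network.* For each footprint, take the largest $m$ that fits, and spread the data evenly over all blocks. This gives the stated loads.

To decode the direct sum in Step 3, the ES forms a list for each component and picks a nearest member of each. Together these form a candidate, since their total distance from $\mathbf Y$ is at most that of the truth. The truth differs from this candidate in at most one component. Testing single-component replacements therefore produces a polynomial list of candidates that contains it. ■

## IV. Numerical Comparison

The figures here are calculated loads; we report no experiments.

**A single cell.** Take $f=99$, $k=90$, $b=4$ and $b_2=0$. Every positive difference occurs at most twice in $\{0,1,3,5,8,9\}$, so its $90$ translates in $[99]$ satisfy Lemma 2.

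| Scheme | $r_s$ | $r_w$ |
|---|---|---|
| Fixed ES work, by (1) | $1$ | $\ge9$ |
| Fixed ES work, by (1) | $\ge24$ | $6$ |
| Listening, $18$ repetition groups of five | $5$ | $5$ |
| Listening, translates of $\{0,1,3,5,8,9\}$ | $1$ | $6$ |

For $r_s=1$, Theorem 1 gives $99\,\bar r_w\ge514.2$, and hence $r_w\ge6$. The last row is thus exactly optimal.

**Computing time.** A listening ES works after its devices, so their computing times add. Let $P_w$ and $P_s$ be fixed device and ES speeds, fix $b$, and let $N,\kappa\to\infty$. We ignore communication and decoding time.

The optimal allocation of [1] takes $(2b+1+o(1))\kappa/P_w$. The scheme of Theorem 2 takes at most $(b+2+o(1))\kappa/P_w$, plus $(1+o(1))\kappa/P_s$ under attack. It is faster even under attack whenever $(b-1)P_s>P_w$.

## V. Conclusion

An ES that listens before computing can lower replication from $2b+1$ to $b+2$ in large tileable networks, at the cost of one small block and with no feedback. For linear broadcasts decoded at the ESs, (2) is the asymptotically exact trade-off for the average load. It is within $3/2$ copies of the trade-off for the peak load. The exact peak load, nonlinear device encoders and finite-precision decoding remain open.

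## References

[1] D.-J. Han, J.-y. Sohn, and J. Moon, "TiBroco: A fast and secure distributed learning framework for tiered wireless edge networks," in *IEEE INFOCOM*, 2021.

[2] L. Chen, H. Wang, Z. Charles, and D. Papailiopoulos, "DRACO: Byzantine-resilient distributed training via redundant gradients," in *ICML*, 2018.

[3] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," in *ICML*, 2017.

[4] W. Tang, J. Li, L. Chen, and X. Chen, "Design and optimization of hierarchical gradient coding for distributed learning at edge devices," arXiv:2406.10831.

[5] A. Gholami, T. Jahani-Nezhad, K. Wan, and G. Caire, "Optimal communication-computation trade-off in hierarchical gradient coding," arXiv:2502.18251.

[6] C. Hofmeister, L. Maßny, E. Yaakobi, and R. Bitar, "Byzantine-resilient gradient coding through local gradient computations," *IEEE Trans. Inf. Theory*, vol. 71, no. 4, 2025.

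[7] S. Jain, L. Maßny, C. Hofmeister, E. Yaakobi, and R. Bitar, "Interactive Byzantine-resilient gradient coding for general data assignments," in *IEEE ISIT*, 2024.

[8] A. Rajesh, N. Karamchandani, and V. M. Prabhakaran, "Byzantine-resilient distributed computation via task replication and local computations," in *IEEE ITW*, 2025.

[9] A. Wüllner, C. Hofmeister, and L. Maßny, "A unifying perspective on Byzantine-resilient gradient coding," arXiv:2612.48108.

[10] M. Soleymani, R. E. Ali, H. Mahdavifar, and A. S. Avestimehr, "List-decodable coded computing: Breaking the adversarial toleration barrier," *IEEE J. Sel. Areas Inf. Theory*, 2021.

[11] J. Guédon and N. Normand, "The Mojette transform: The first ten years," in *Discrete Geometry for Computer Imagery*, 2005.

[12] M. Ceko, L. Hajdu, and R. Tijdeman, "Error correction for discrete tomography," arXiv:2204.12349.

[13] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, vol. 16, 1941.

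[14] D. Eisenbud, M. Green, and J. Harris, "Cayley–Bacharach theorems and conjectures," *Bull. Amer. Math. Soc.*, vol. 33, 1996.

[15] R. Pellikaan, "On decoding by error location and dependent sets of error positions," *Discrete Math.*, vol. 106/107, 1992.
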